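# A Short Convergence Proof for Risk-Averse Quantal Response Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field risk-averse quantal response equilibrium (MF-RQE) models a large population of boundedly rational agents who hedge against an unknown initial distribution. Jeloka, Guan and Tsiotras introduced it and showed that fixed-point iteration and fictitious play converge to it under sufficiently strong regularization. Their argument tracks the sensitivity of the optimal policy through every stage of a dynamic program. We give a proof that avoids this step. It treats the best response as the solution of one implicit equation and applies one inequality to all stages at once. The regularizer need not be differentiable, and optimal policies may lie on the boundary of the simplex. The same inequality gives short proofs of existence and of the finite-population guarantee, whose error improves from $O(N^{-1/2})$ to $O(N^{-1})$ for strongly convex regularizers.

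## 1 Introduction

A mean-field game (MFG) replaces a large population by one agent who responds to a flow of state distributions. This flow depends on the initial distribution, which the agents may not know. Jeloka, Guan and Tsiotras [2026], cited below as JGT, let the agents evaluate that uncertainty by a risk measure, and model bounded rationality by a convex regularizer of weight $\alpha$. Their equilibrium, the MF-RQE, is a mean-field counterpart of the solution concept of Mazumdar et al. [2025].

The main convergence result of JGT, their Theorem 3, states that fixed-point iteration (FPI) converges when $\alpha$ is large. Its proof factors the best-response map $\Phi$ into a propagation operator and an optimization operator, and bounds each separately. The difficult factor is the second. An error in the optimal action at one time changes the optimization problems at all earlier times, so $\alpha$-dependent constants are carried backward through the horizon.

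That recursion can be dropped. Let $Q(\pi,\sigma)$ be the action values of an agent who plays $\sigma$ in a population that plays $\pi$. This map involves no optimization, and it is Lipschitz with a constant independent of $\alpha$. The best response $\sigma=\Phi(\pi)$ solves $\sigma=b(Q(\pi,\sigma))$, where the one-stage minimizer $b$ is $O(1/\alpha)$-Lipschitz. Hence

$$
\|\Phi(\pi)-\Phi(\pi')\|\le \frac{C}{\alpha}\max\big\{\|\pi-\pi'\|,\ \|\Phi(\pi)-\Phi(\pi')\|\big\},
$$

and for $\alpha>C$ this already says that $\Phi$ is a contraction.

This paper contributes: 1) a complete proof of the convergence theorem along these lines (Appendices A and D); 2) short proofs of the other three results of JGT from the same one-stage inequality; 3) an $O(1/N)$ finite-population error under strong convexity; 4) an example showing that the threshold for $\alpha$ must in general grow linearly with the risk-aversion parameter, as ours does.

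Our results carry the same numbers as their counterparts in JGT. Their Theorem 1 is a quoted duality result that we do not need. The only external theorems we use are the fixed-point theorems of Banach and Brouwer.

## 2 Related Work

**Contraction in Regularized MFGs.** Cui and Koeppl [2021] prove contraction at high temperature for entropy regularization. Anahtarci et al. [2023] treat strongly convex regularizers in stationary games, and Aydın and Başar [2026] give quantitative conditions for several populations. Eich et al. [2025] use the two-argument value map $Q(\pi,\sigma)$ in a risk-neutral logit model. They iterate $\pi\mapsto b(Q(\pi,\pi))$, which differs from $\Phi$, and we borrow that map for existence. None of these works includes risk over initial distributions.

**Risk-Averse MFGs.** Jeloka, Ganguly and Tsiotras [2026] prove contraction for a different risk model, with entropy regularization and transitions that do not depend on the mean field. For the MF-RQE, the only earlier proof we know is that of JGT, which rests on their Lemmas 2, 5, 6 and 7 and a lemma of Cui and Koeppl. Our argument also repairs two of its steps. Their Lemma 6 sets a gradient to zero at a minimizer that is constrained to a simplex. Their Lemma 7 uses the same risk-adjusted scenario weights for two different sets of flows, which loses a term that Section 7 shows to be necessary.

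**Finite-Population Approximation.** The $O(N^{-1/2})$ rate is well known for risk-neutral games; see Yardim et al. [2024]. Basna et al. [2014] obtain $O(1/N)$ for continuous-time games with smooth coefficients. Our $O(1/N)$ bound concerns the one-stage deviations of JGT and needs only Lipschitz coefficients.

**Origin of the Tools.** The individual tools are standard, and the simplification lies in how they are combined. Lemma 1 is the quadratic-growth argument of perturbation analysis [Bonnans and Shapiro, 2000, Section 4.4]. Lemma 2 uses the closure of bounded Lipschitz functions under sums and products, as Cui and Koeppl and JGT do. Absorbing the unknown into the left-hand side is the usual device for fixed points that depend on a parameter. Lemma 3 combines the usual one-step variance estimate with a value comparison in the style of the simulation lemma of Kearns and Singh [2002].

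## 3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathcal P(E)$ for the probability simplex on a finite set $E$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ act entrywise on arrays. The empirical distribution of $\mathbf x=(x_1,\dots,x_N)$ is $\mathrm{Emp}(\mathbf x)=\frac1N\sum_j\delta_{x_j}$.

## 4 Problem Formulation

### 4.1 Mean-Field Games

The state space $\mathcal X$ and action space $\mathcal U$ are finite, and time runs over $t=0,\dots,T-1$. An agent who takes action $u$ in state $x$, while the population has distribution $\mu$, earns $r_t(x,u,\mu)\in[-R_{\max},R_{\max}]$ and moves according to $f_t(\cdot|x,u,\mu)$.

**Assumption 1.** For all $t,x,u$, the maps $\mu\mapsto f_t(\cdot|x,u,\mu)$ and $\mu\mapsto r_t(x,u,\mu)$ are Lipschitz on $\mathcal P(\mathcal X)$.

A policy $\pi$ assigns a distribution $\pi_{t,x}\in\mathcal P(\mathcal U)$ to each time and state. The set $\Pi$ of policies is compact and convex, and we give it the distance $\|\pi-\pi'\|=\max_{t,x}\|\pi_{t,x}-\pi'_{t,x}\|_1$.

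**Assumption 2.** The population uses a common policy.

A common policy $\pi$ and an initial distribution $\mu_0$ generate the flow

$$
\mu_{t+1}=G_t^\pi(\mu_t),\qquad G_t^\pi(\xi)=\sum_{x,u}\xi(x)\,\pi_{t,x}(u)\,f_t(\cdot|x,u,\xi).\tag{1}
$$

An individual who plays $\sigma\in\Pi$ against this flow has action values

$$
Q^\sigma_{\mu,t}(x,u)=r_t(x,u,\mu_t)+\sum_{x',u'}f_t(x'|x,u,\mu_t)\,\sigma_{t+1,x'}(u')\,Q^\sigma_{\mu,t+1}(x',u'),\tag{2}
$$

where the sum is absent for $t=T-1$. These values are bounded in absolute value by $B=TR_{\max}$.

### 4.2 Risk over Initial Distributions

There are $n$ scenarios. Scenario $k$ has probability $w_k$ and initial distribution $\mu_0^k$, and $\mu^k$ denotes the flow that $\pi$ generates from it. We collect the action values in an array $Q(\pi,\sigma)$ with blocks

$$
Q_{t,x}(\pi,\sigma)=\big(Q^\sigma_{\mu^k,t}(x,u)\big)_{k,u}\in\mathcal Q:=[-B,B]^{[n]\times\mathcal U}.
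$$

JGT fix the Kullback–Leibler penalty, which gives the entropic risk with a parameter $\tau>0$. For a block $q\in\mathcal Q$ with rows $q_k$, the risk of a mixed action $p\in\mathcal P(\mathcal U)$ is

$$
h(p,q)=\frac1\tau\log\sum_{k=1}^n w_k\,e^{-\tau\langle p,q_k\rangle}.
$$

This function is smooth, and it is convex in $p$. Throughout, we put $K=1+\tau B$.

### 4.3 Bounded Rationality

The regularizer $\nu:\mathcal P(\mathcal U)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, not identically $+\infty$, and strictly convex on its convex domain. Negative entropy and the log-barrier are both allowed. For $\alpha>0$, the stage cost and its minimizer are

$$
H(p,q)=h(p,q)+\alpha\nu(p),\qquad b(q)=\operatorname*{arg\,min}_{p\in\mathcal P(\mathcal U)}H(p,q).\tag{3}
$$

The minimizer exists by compactness and is unique by strict convexity. The next assumption is used only where stated.

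**Assumption 3.** There is $m>0$ such that, for all $p,p'$ and $s\in(0,1)$,

$$
\nu((1-s)p+sp')\le(1-s)\nu(p)+s\nu(p')-\tfrac m2\,s(1-s)\|p-p'\|_1^2.
$$

Strong convexity in any other norm is equivalent to this after rescaling $m$.

## 5 MF-RQE

A policy $\sigma$ is a *best response* to $\pi$ if, for every $t$ and $x$, no change of its time-$t$ decision rule lowers the cost $H(\sigma_{t,x},Q_{t,x}(\pi,\sigma))$. By (2), the block $Q_{t,x}(\pi,\sigma)$ involves $\sigma$ only at times after $t$. The condition is therefore

$$
\sigma_{t,x}=b\big(Q_{t,x}(\pi,\sigma)\big)\qquad\text{for all }t,x.\tag{4}
$$

For the same reason, (4) determines $\sigma_{T-1},\dots,\sigma_0$ in turn, so it has exactly one solution. We call this solution $\Phi(\pi)$. In the notation of JGT, $\Phi=\mathcal B^{\rm RQE}_{\rm opt}\circ\mathcal B^{\rm RQE}_{\rm prop}$.

**Definition 1.** An MF-RQE is a policy $\pi^*$ with $\Phi(\pi^*)=\pi^*$, together with the $n$ flows it generates.

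**Proposition 1.** *If Assumptions 1 and 2 hold, an MF-RQE exists for every $\alpha,\tau>0$.*

In the game with $N$ agents, $\mathrm{Emp}(\mathbf X_t)$ replaces $\mu_t$ in the rewards and transitions. Given the joint state $\mathbf X_t$, the agents act and move independently. Suppose that all of them use $\pi^*$. Let $\mathbf X^k_t$ be the joint state in a run whose initial states are i.i.d. with law $\mu_0^k$. The $n$ runs may be coupled in any way. Define

$$
Q^{N,i}_t(\mathbf x,u)=\mathbb E\Big[\sum_{s=t}^{T-1}r_s\big(X_{i,s},U_{i,s},\mathrm{Emp}(\mathbf X_s)\big)\Big]
$$

for the system started at time $t$ from $\mathbf x$, with agent $i$ taking the first action $u$.

As in Appendix D of JGT, the cost of agent $i$ at $(t,x)$ is computed by placing that agent at $x$ and leaving the others where the run has taken them. This gives the random block

$$
\widehat Q^{\,i}_{t,x}=\Big(Q^{N,i}_t\big((x,\mathbf X^k_{-i,t}),u\big)\Big)_{k,u}\in\mathcal Q .
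$$

If agent $i$ changes its time-$t$ rule so as to play $p$ at $x$, this block is unaffected, and the agent's cost is $H(p,\widehat Q^{\,i}_{t,x})$. If the other agents' states are averaged out of the value function first, the cost is $H(p,\mathbb E\widehat Q^{\,i}_{t,x})$. We treat both conventions.

**Definition 2.** Given blocks $q=(q^i_{t,x})$, the profile $(\pi^*,\dots,\pi^*)$ is an $\epsilon$-RQE if $\epsilon\ge\mathrm{gap}(q)$, where

$$
\mathrm{gap}(q)=\max_{i,t,x}\Big[H(\pi^*_{t,x},q^i_{t,x})-\min_pH(p,q^i_{t,x})\Big].
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\pi^*$ be an MF-RQE policy, and let $\epsilon_N$ denote either $\mathrm{gap}(\mathbb E\widehat Q)$ or $\mathbb E\,\mathrm{gap}(\widehat Q)$. There is a constant $C$, independent of $N,\alpha,\tau,\nu$ and $\pi^*$, such that*

$$
\epsilon_N\le \frac{CK}{\sqrt N}.
$$

*If Assumption 3 also holds, then $\epsilon_N\le CK^2/(\alpha mN)$.*

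## 6 Learning MF-RQE

**Fixed-Point Iteration.** FPI starts from any $\pi^0\in\Pi$ and sets $\pi^{j+1}=\Phi(\pi^j)$. The following is the main theorem.

**Theorem 3.** *Let Assumptions 1–3 hold. There is a constant $L$, independent of $\alpha$, $\tau$ and $\nu$, with the following property. If $\alpha$ is so large that*

$$
\kappa:=\frac{2L(1+\tau B)}{\alpha m}<1,
$$

*then $\Phi$ is a $\kappa$-contraction and the MF-RQE policy $\pi^*$ is unique. From every starting policy, FPI satisfies $\|\pi^j-\pi^*\|\le2\kappa^j$, and its flows converge to the equilibrium flows.*

**Fictitious Play.** Fix $\beta\in[0,1)$. After its first normalization step, the RQ-Fictitious Play algorithm of JGT is

$$
\bar\pi^{j+1}=\beta\bar\pi^j+(1-\beta)\Phi(\bar\pi^j).\tag{5}
$$

Their Appendix F analyzes a delayed form, with $\Phi(\bar\pi^{j-1})$ in place of $\Phi(\bar\pi^j)$ for $j\ge1$.

**Theorem 4.** *Under the hypotheses of Theorem 3, including $\kappa<1$, put $\theta=\beta+(1-\beta)\kappa<1$. Then (5) satisfies $\|\bar\pi^j-\pi^*\|\le2\theta^j$, and the delayed form satisfies $\|\bar\pi^j-\pi^*\|\le2\theta^{\lfloor j/2\rfloor}$.*

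## 7 A Two-Stage Example

The following game shows that the factor $\tau$ in Theorem 3 cannot be removed.

**The Game.** Let $T=2$, $\mathcal U=\{\pm1\}$ and $\mathcal X=\{\pm1\}^2$. Action $u$ moves the state $(s,a)$ to $(s,u)$. The rewards are

$$
r_0=0,\qquad r_1((s,a),u,\mu)=\bar s(\mu)\big(a+2\bar a(\mu)\big),
$$

where $\bar s(\mu)$ and $\bar a(\mu)$ are the means of the two coordinates. Two equally likely scenarios, labeled $k=\pm1$, start from the point masses at $(k,1)$. For a mixed action $p$ with mean $y$, let $\nu(p)=y^2/2$. Assumption 1 holds, and so does Assumption 3 with $m=1$.

Suppose that the population's time-$0$ action has mean $z$ in every state. Then action $u$ at time $0$ has value $k(u+2z)$ in scenario $k$. In every state, the mean $y=\varphi(z)$ of the best response therefore minimizes

$$
\tau^{-1}\log\cosh\big(\tau(y+2z)\big)+\alpha y^2/2.
$$

**Dependence on Risk Aversion.** Let $1\le\alpha<\tau$. The minimizer is the root of $\tanh(\tau(y+2z))+\alpha y=0$, which lies in $(-1,1)$. Thus $0$ is the only fixed point of $\varphi$, and $\varphi(z)\neq0$ whenever $z\ne0$. Implicit differentiation gives $\varphi'(0)=-2\tau/(\tau+\alpha)<-1$. An orbit that starts at $z\ne0$ never reaches $0$ and is repelled when close to it, so FPI does not converge. For $\tau>1$, any convergence threshold for this game is therefore at least $\tau$.

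**Worst-Case Risk.** Under the worst-case risk measure the objective becomes $|y+2z|+\alpha y^2/2$. For every $\alpha\ge1$ we then have $\varphi(\pm1/\alpha)=\mp1/\alpha$, and FPI cycles. So Theorem 3 does not extend to all convex risk measures.

## 8 Conclusions and Future Work

Convergence to the MF-RQE follows from two facts: policy evaluation is Lipschitz, and the one-stage problem is stable under perturbation of its values. The implicit equation (4) joins them without a sensitivity analysis of the dynamic program. One-stage stability also yields existence and, with a variance estimate, the finite-population bounds. We have not optimized the dependence of the constants on the horizon. It would also be useful to know when averaging restores convergence for values of $\alpha$ at which FPI fails.

## Appendix A: Two Lemmas

In the first lemma, $m$ is the constant of Assumption 3 when that assumption holds. The choice $m=0$ is always allowed.

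**Lemma 1.** *Let $q,q'\in\mathcal Q$ and $p=b(q)$. For every $p'\in\mathcal P(\mathcal U)$,*

$$
H(p,q')-H(p',q')\le K\|q-q'\|_\infty\|p-p'\|_1-\frac{\alpha m}{2}\|p-p'\|_1^2.\tag{A.1}
$$

*Proof.* We may assume $\nu(p')<\infty$. Put $p_s=(1-s)p+sp'$. Minimality of $p$ and convexity give

$$
H(p,q)\le H(p_s,q)\le(1-s)H(p,q)+sH(p',q)-\tfrac{\alpha m}2s(1-s)\|p-p'\|_1^2 .
$$

Subtract $H(p,q)$, divide by $s$ and let $s\downarrow0$. This proves (A.1) for $q'=q$.

The regularizer does not depend on $q$, so passing from $q$ to $q'$ changes the left side of (A.1) by

$$
\int_0^1\big\langle\nabla_ph(p_s,q')-\nabla_ph(p_s,q),\ p-p'\big\rangle\,ds .
$$

It remains to check that, at any point $\bar p$ of the simplex, each entry of $\nabla_ph(\bar p,\cdot)$ is $K$-Lipschitz on $(\mathcal Q,\|\cdot\|_\infty)$. Entry $u$ equals $-\mathbb E_{k\sim\gamma}[q_k(u)]$, where $\gamma_k\propto w_ke^{-\tau\langle\bar p,q_k\rangle}$. Its derivative with respect to $q$ in a direction $e$ is

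$$
-\mathbb E_{k\sim\gamma}[e_k(u)]+\tau\,\mathrm{Cov}_{k\sim\gamma}\big(q_k(u),\langle\bar p,e_k\rangle\big).
$$

By Cauchy–Schwarz, this is at most $(1+\tau B)\|e\|_\infty=K\|e\|_\infty$ in absolute value. ∎

**Lemma 2.** *The flows $\mu^k$ are Lipschitz in $\pi$. Moreover, there is a constant $L$, independent of $\alpha,\tau,\nu$, such that for all policies $\pi,\pi',\sigma,\sigma'$,*

$$
\|Q(\pi,\sigma)-Q(\pi',\sigma')\|_\infty\le L\max\{\|\pi-\pi'\|,\|\sigma-\sigma'\|\}.
$$

*Proof.* Real Lipschitz functions on the compact set $\Pi\times\Pi$ are bounded, so their sums and products are Lipschitz. By Assumption 1, substituting a Lipschitz $\mathcal P(\mathcal X)$-valued function into $f_t(x'|x,u,\cdot)$ or $r_t(x,u,\cdot)$ also gives a Lipschitz function. Equations (1) and (2) build every entry of the flows and of $Q(\pi,\sigma)$ from constants and coordinates of $(\pi,\sigma)$ by finitely many of these operations. Neither equation involves $\alpha$, $\tau$ or $\nu$. ∎

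## Appendix B: Proof of Proposition 1

Let $q^j\to q$ in $\mathcal Q$. Lemma 1 with $m=0$ gives

$$
H(b(q^j),q)\le H(b(q),q)+2K\|q^j-q\|_\infty .
$$

By lower semicontinuity, every limit point of $b(q^j)$ minimizes $H(\cdot,q)$ and so equals $b(q)$. Since the simplex is compact, $b$ is continuous.

By Lemma 2, the map $\pi\mapsto\big(b(Q_{t,x}(\pi,\pi))\big)_{t,x}$ is then a continuous self-map of the finite-dimensional compact convex set $\Pi$. Brouwer's theorem gives a fixed point $\pi^*$. It satisfies (4) with $\sigma=\pi=\pi^*$, so $\Phi(\pi^*)=\pi^*$. ∎

## Appendix C: Proof of Theorem 2

Write $Q^*=Q(\pi^*,\pi^*)$. For blocks $q=(q^i_{t,x})$, put $\eta(q)=\max_{i,t,x}\|q^i_{t,x}-Q^*_{t,x}\|_\infty$. The constant $C$ may grow from one occurrence to the next. It depends only on $|\mathcal X|,|\mathcal U|,n,T,R_{\max}$ and the Lipschitz constants in Assumption 1.

**Lemma 3.** $\mathbb E[\eta(\widehat Q)^2]\le C/N$.

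*Proof.* Fix a scenario $k$ and an agent $i$. Write $\mu=\mu^k$ and $Q_t=Q^{\pi^*}_{\mu,t}$, and define

$$
D_t(\mathbf x)=\big(\|\mathrm{Emp}(\mathbf x)-\mu_t\|_2^2+1/N\big)^{1/2}.
$$

If $\mathbf Y$ has $N$ independent coordinates in $\mathcal X$, then $\mathrm{Emp}(\mathbf Y)$ is an average of $N$ independent unit vectors. Hence, for every vector $\xi$,

$$
\mathbb E\|\mathrm{Emp}(\mathbf Y)-\xi\|_2^2\le\|\mathbb E\,\mathrm{Emp}(\mathbf Y)-\xi\|_2^2+1/N.\tag{C.1}
$$

Let $\mathbb E_{\mathbf x,u}$ denote expectation for the system started from $\mathbf X_t=\mathbf x$ and $U_{i,t}=u$. The next states are then independent. Their expected empirical distribution differs from $G_t^{\pi^*}(\mathrm{Emp}(\mathbf x))$ only in the term of agent $i$, hence by at most $2/N$. The map $G_t^{\pi^*}$ is $C$-Lipschitz by Assumption 1, and it sends $\mu_t$ to $\mu_{t+1}$. So (C.1) gives

$$
\mathbb E_{\mathbf x,u}\big[D_{t+1}(\mathbf X_{t+1})^2\big]\le\Big(C\|\mathrm{Emp}(\mathbf x)-\mu_t\|_2+\frac2N\Big)^2+\frac2N\le C\,D_t(\mathbf x)^2.\tag{C.2}
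$$

Also $\mathbb E[D_0(\mathbf X_0^k)^2]\le2/N$ by (C.1). Iterating (C.2) forward yields

$$
\mathbb E\big[D_t(\mathbf X^k_t)^2\big]\le C/N\qquad\text{for all }t.\tag{C.3}
$$

We next show by backward induction that, for all $\mathbf x$ and $u$,

$$
|Q^{N,i}_t(\mathbf x,u)-Q_t(x_i,u)|\le C\,D_t(\mathbf x).\tag{C.4}
$$

For $t=T-1$ this is the Lipschitz property of the reward. For smaller $t$,

$$
Q^{N,i}_t(\mathbf x,u)=r_t(x_i,u,\mathrm{Emp}(\mathbf x))+\mathbb E_{\mathbf x,u}\big[Q^{N,i}_{t+1}(\mathbf X_{t+1},U_{i,t+1})\big].
$$

Replace the integrand by $Q_{t+1}(X_{i,t+1},U_{i,t+1})$. By the induction hypothesis, Jensen's inequality and (C.2), this changes the expression by at most $CD_t(\mathbf x)$. The result is the right side of (2) with $\mathrm{Emp}(\mathbf x)$ in place of $\mu_t$. By Assumption 1 and $|Q_{t+1}|\le B$, it is within $CD_t(\mathbf x)$ of $Q_t(x_i,u)$. This proves (C.4).

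Finally, moving one agent changes $D_t(\mathbf x)$ by at most $2/N\le2D_t(\mathbf x)$. By (C.4), row $k$ of $\widehat Q^{\,i}_{t,x}-Q^*_{t,x}$ is therefore bounded entrywise by $CD_t(\mathbf X^k_t)$, for every $i$ and $x$. Square this, bound the maximum over $k$ and $t$ by the sum, and apply (C.3). ∎

*Proof of Theorem 2.* By (4), $\pi^*_{t,x}=b(Q^*_{t,x})$. For any blocks $q$ in $\mathcal Q$, Lemma 1 therefore gives

$$
\mathrm{gap}(q)\le\max_{0\le d\le2}\Big(K\eta(q)\,d-\frac{\alpha m}2d^2\Big).
$$

The right side is at most $2K\eta(q)$. If $m>0$, it is also at most $K^2\eta(q)^2/(2\alpha m)$. Take $q=\widehat Q$ or $q=\mathbb E\widehat Q$. Both claims follow from Lemma 3, because Jensen's inequality gives

$$
\eta(\mathbb E\widehat Q)\le\mathbb E\,\eta(\widehat Q)\le\big(\mathbb E[\eta(\widehat Q)^2]\big)^{1/2}.\qquad∎
$$

**Remark 1.** Suppose that $h(p,q)=\rho\big((\langle p,q_k\rangle)_k\big)$ for an arbitrary convex risk measure $\rho$. Monotonicity and translation invariance give $|h(p,q)-h(p,q')|\le\|q-q'\|_\infty$, so the left side of (A.1) is at most $2\|q-q'\|_\infty$. Proposition 1 and the first bound of Theorem 2 need nothing more from Lemma 1. They therefore hold for every convex risk measure, with $1$ in place of $K$.

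## Appendix D: Proof of Theorem 3

Take $p'=b(q')$ in (A.1). The left side is then nonnegative, so

$$
\|b(q)-b(q')\|_1\le\frac{2K}{\alpha m}\|q-q'\|_\infty .
$$

Let $\sigma=\Phi(\pi)$ and $\sigma'=\Phi(\pi')$. Apply this bound to (4) at every $(t,x)$, and then use Lemma 2:

$$
\|\sigma-\sigma'\|\le\frac{2K}{\alpha m}\|Q(\pi,\sigma)-Q(\pi',\sigma')\|_\infty\le\kappa\max\{\|\pi-\pi'\|,\|\sigma-\sigma'\|\}.
$$

Since $\kappa<1$, the second entry can attain the maximum only if $\sigma=\sigma'$. In either case, $\|\sigma-\sigma'\|\le\kappa\|\pi-\pi'\|$.

Thus $\Phi$ is a $\kappa$-contraction of the complete metric space $\Pi$, whose diameter is at most $2$. By Banach's theorem it has a unique fixed point $\pi^*$, and $\|\pi^j-\pi^*\|\le2\kappa^j$. The flows converge by Lemma 2. ∎

## Appendix E: Proof of Theorem 4

Put $e_j=\|\bar\pi^j-\pi^*\|\le2$. Subtract $\pi^*=\beta\pi^*+(1-\beta)\Phi(\pi^*)$ from (5). Theorem 3 gives

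$$
e_{j+1}\le\beta e_j+(1-\beta)\kappa e_j=\theta e_j ,
$$

so $e_j\le2\theta^j$. For the delayed form, the same subtraction gives $e_{j+1}\le\theta\max\{e_j,e_{j-1}\}$ for $j\ge1$. Induction then gives $e_j\le2\theta^{\lfloor j/2\rfloor}$. ∎
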